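# A SHORT CONVERGENCE PROOF FOR AN INERTIAL FORWARD-BACKWARD ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Attouch, Peypouquet and Redont for their inertial forward-backward algorithm in Hilbert spaces, under the original hypotheses. The objective is convex and bounded below, but its smooth part may be nonconvex. The values converge to the infimum, and the iterates converge weakly if a minimizer exists and one of four supplementary conditions holds. We rewrite the algorithm as a step of mirror descent type, which provides a nonnegative Liapunov function. Its increment is affine in the reference point, so it only has to be estimated at the current iterate. The argument also gives an $o(1/k)$ rate for the values when a minimizer exists, and tolerates a weaker step size condition.

**Key words:** Inertial forward-backward algorithm, Bregman distance, Liapunov analysis, Weak convergence

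**MSC2020:** 90C25, 65K05, 49M37

## Introduction

Forward-backward methods, which go back to Lions and Mercier [6] and Passty [8], minimize a sum $\Theta=\Phi+\Psi$ on a real Hilbert space $H$ by combining proximal steps on $\Phi$ with gradient steps on $\Psi$. The classical theory requires both functions to be convex and the step size to be less than $2/L$, where $L$ is a Lipschitz constant of $\nabla\Psi$.

By discretizing the system with Hessian-driven damping of [2], Attouch, Peypouquet and Redont [3] obtained the following method. Given $(u_0,y_0)\in H\times H$ and $a,b,\lambda>0$, define for $k\ge0$

$$
\text{(IFB)}\qquad
\begin{cases}
0\in \dfrac{u_{k+1}-u_k}{\lambda}+\partial\Phi(u_{k+1})+au_k-by_k,\\[2mm]
0= \dfrac{y_{k+1}-y_k}{\lambda}+\nabla\Psi(u_{k+1})-au_{k+1}+by_{k+1}.
\end{cases}
$$

Their main result, restated as Theorem 1 below, allows step sizes beyond $2/L$ for suitable $a$ and $b$. It also allows a nonconvex $\Psi$, as long as $\Theta$ is convex.

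The proof in [3] is the only one we know of. After an energy estimate, it introduces a sequence $F_k(q)$ that depends on a reference point $q$, involves sums over all past iterates, and has no evident sign. Its increments are identified by a long expansion [3, Proposition 3]. A lower estimate requires a separate argument [3, Proposition 4], and is then exploited through two lemmas on real sequences [3, Lemmas 5 and 7]. The case of a convex $\Psi$ calls for one more estimate, between distant iterates.

Our proof dispenses with these steps. We show that (IFB) can be written as

$$
\alpha x_{k+1}+\beta p_{k+1}=\alpha x_k+\beta p_k-s_k,\qquad p_k\in\partial\Phi(u_k),\quad s_k\in\partial\Theta(u_k),
$$

where $\alpha,\beta>0$ and $x_k$ is an extrapolation of $u_k$. If $x_k$ were equal to $u_k$, this would be mirror descent (see [4]) for $\Theta$, with kernel $\frac\alpha2\|\cdot\|^2+\beta\Phi$. This suggests the function

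$$
V_k(q)=\frac\alpha2\|x_k-q\|^2+\beta\big[\Phi(q)-\Phi(u_k)-\langle p_k,q-u_k\rangle\big].
$$

It is nonnegative by construction. Moreover, $V_{k+1}-V_k$ is affine with slope $s_k$, so it suffices to estimate it at one point. At the point $u_k$, it is bounded above by a multiple of the energy dissipated during the step.

The closest precedent for this choice is the work of Abbas and Attouch [1, Section 1.3]. They use a squared distance plus the Bregman distance of $\Phi$ as a Liapunov function, and show that the Bregman term vanishes in the limit, as we do when $\Psi$ is convex. Their argument concerns a continuous system without inertia. It assumes that solutions exist and that the forward operator is cocoercive, which excludes a nonconvex $\Psi$.

The other tools are also known. That a difference of Bregman distances is affine is the three-point identity of Chen and Teboulle [5]. Measuring distances from an extrapolated point is common for inertial methods; see [9]. The energy $E_k$ below is that of [3], and our only change to its estimate is to retain one more dissipation term. The comparison of cluster points follows Opial [7], and uses weak continuity as in [3]. Finally, $V_k$ is related to the sequence of [3]: the increments of $bV_{k+1}(q)-F_k(q)$ do not depend on $q$. The simplification comes from the nonnegative form, free of sums over the past, and from its evaluation at a single point. No result of these papers is assumed.

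Section 1 contains the hypotheses and the reformulation of the algorithm. Theorem 1 is proved in Section 2. Section 3 records two by-products.

## 1. Hypotheses and reformulation

We work under the assumptions of [3].

**Hypothesis H:**

- $\mathbf H_\Phi$: $\Phi:H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.
- $\mathbf H_\Psi$: $\Psi:H\to\mathbb R$ is differentiable, with $L$-Lipschitz gradient.
- $\mathbf H_\lambda$: $a,b>0$ and $0<\lambda<\min\left\{\frac1a,\frac{2(a+b)}{bL}\right\}$.
- $\mathbf H_\Theta$: $\Theta=\Phi+\Psi$ is convex and $\inf\Theta>-\infty$.

Write $\mathcal S=\operatorname{Argmin}\Theta$ and

$$
\mu=\frac{1-\lambda a}{\lambda^2b},\qquad \alpha=\frac{a+b}{\lambda b},\qquad \beta=1+\frac1{\lambda b}.
$$

Then $\beta>1$, and the two upper bounds in $\mathbf H_\lambda$ say exactly that $\mu>0$ and $\alpha>L/2$.

Let $(u_k,y_k)$ satisfy (IFB), and put $v_k=by_k-au_k$. For $k\ge1$, set

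$$
\xi_k=u_k-u_{k-1},\qquad p_k=v_{k-1}-\frac{\xi_k}{\lambda},\qquad s_k=p_k+\nabla\Psi(u_k).
$$

The first line of (IFB) states that $p_k\in\partial\Phi(u_k)$. In particular, $u_k\in\operatorname{dom}\Phi$ for $k\geq1$. The second line reads

$$
\frac{v_k-v_{k-1}+a\xi_k}{\lambda b}+v_k+\nabla\Psi(u_k)=0.
$$

Substituting $v_j=p_{j+1}+\xi_{j+1}/\lambda$ for $j=k-1,k$, we obtain

$$
\mu(\xi_{k+1}-\xi_k)+\alpha\xi_{k+1}+\beta(p_{k+1}-p_k)+s_k=0\qquad(k\ge1). \tag{1}
$$

In terms of $x_k=u_k+\frac\mu\alpha\xi_k$, this is

$$
\alpha x_{k+1}+\beta p_{k+1}=\alpha x_k+\beta p_k-s_k. \tag{2}
$$

Even if $\Psi$ is not convex, $s_k$ is a subgradient of $\Theta$ at $u_k$:

$$
\Theta(u_k)-\Theta(q)\le\langle s_k,u_k-q\rangle\qquad(q\in\operatorname{dom}\Phi). \tag{3}
$$

Indeed, the convexity of $\Theta$, the inclusion $p_k\in\partial\Phi(u_k)$ and the differentiability of $\Psi$ give, as $t\downarrow0$,

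$$
t\big[\Theta(q)-\Theta(u_k)\big]\ge\Theta\big(u_k+t(q-u_k)\big)-\Theta(u_k)\ge t\langle s_k,q-u_k\rangle+o(t).
$$

## 2. Convergence of the algorithm

This section establishes [3, Theorem 1].

**Theorem 1.** *Assume Hypothesis* **H***, and let $(u_k,y_k)$ be generated by* (IFB)*. Then $\Theta(u_k)\to\inf\Theta$. If $\mathcal S=\emptyset$, then $\|u_k\|\to+\infty$. If $\mathcal S\ne\emptyset$, then $(u_k)$ converges weakly to a point of $\mathcal S$ in each of the following cases:*

i) *$\mathcal S$ has exactly one element;*

ii) *$\Phi$ is differentiable and $\nabla\Phi$ is weak-to-weak sequentially continuous;*

iii) *$\nabla\Psi$ is weak-to-weak sequentially continuous;*

iv) *$\Psi$ is convex.*

We first draw an energy estimate from (1), and then a Liapunov inequality from (2). Summing the latter gives minimization and boundedness. It then remains to compare two weak cluster points.

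Throughout, we use the Bregman distance

$$
D_k(q)=\Phi(q)-\Phi(u_k)-\langle p_k,q-u_k\rangle\ge0\qquad(q\in\operatorname{dom}\Phi,\ k\ge1).
$$

### 2.1. Dissipation of the energy

Set $E_k=\Theta(u_k)+\frac\mu2\|\xi_k\|^2$.

**Proposition 2.** *Under Hypothesis* **H***, for all $k\ge1$,*

$$
E_{k+1}+\Big(\alpha-\frac L2\Big)\|\xi_{k+1}\|^2+\beta D_{k+1}(u_k)\le E_k. \tag{4}
$$

*Consequently, $\sum\|\xi_k\|^2$ and $\sum D_{k+1}(u_k)$ are finite, and $\Theta(u_k)$ has a finite limit.*

*Proof.* Integrating $\nabla\Psi$ along a segment gives the descent inequality $\Psi(u_{k+1})-\Psi(u_k)\le\langle\nabla\Psi(u_k),\xi_{k+1}\rangle+\frac L2\|\xi_{k+1}\|^2$. By the definition of $D_k$, it follows that

$$
\Theta(u_{k+1})-\Theta(u_k)\le\langle s_k,\xi_{k+1}\rangle+D_k(u_{k+1})+\frac L2\|\xi_{k+1}\|^2 .
$$

Replace $s_k$ by its value from (1), and use

$$
\langle\xi_{k+1}-\xi_k,\xi_{k+1}\rangle\ge\tfrac12\|\xi_{k+1}\|^2-\tfrac12\|\xi_k\|^2,\qquad
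\langle p_{k+1}-p_k,\xi_{k+1}\rangle=D_k(u_{k+1})+D_{k+1}(u_k).
$$

Since $(1-\beta)D_k(u_{k+1})\le0$, we get (4). As $E_k\ge\inf\Theta$, the sequence $(E_k)$ and both series converge. In particular, $\xi_k\to0$, so $\Theta(u_k)$ has the same limit as $E_k$. ■

### 2.2. A nonnegative Liapunov function

For $q\in\operatorname{dom}\Phi$, set

$$
V_k(q)=\frac\alpha2\|x_k-q\|^2+\beta D_k(q)\ge0 .
$$

**Proposition 3.** *Under Hypothesis* **H***, the numbers $\varepsilon_k=V_{k+1}(u_k)$ are summable, and*

$$
V_{k+1}(q)-V_k(q)+\langle s_k,u_k-q\rangle\le\varepsilon_k\qquad(q\in\operatorname{dom}\Phi,\ k\ge1). \tag{5}
$$

*Proof.* Up to a term independent of $q$, $V_k(q)$ equals

$$
\frac\alpha2\|q\|^2+\beta\Phi(q)-\langle\alpha x_k+\beta p_k,q\rangle .
$$

By (2), the left-hand side of (5) therefore does not depend on $q$. Its value at $q=u_k$ is $V_{k+1}(u_k)-V_k(u_k)\le\varepsilon_k$. Finally, $x_{k+1}-u_k=(1+\frac\mu\alpha)\xi_{k+1}$, so

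$$
\varepsilon_k=\frac{(\alpha+\mu)^2}{2\alpha}\|\xi_{k+1}\|^2+\beta D_{k+1}(u_k),
$$

which is summable by Proposition 2. ■

### 2.3. Proof of Theorem 1

**Minimization.** Let $q\in\operatorname{dom}\Phi$. Summing (5), and using (3) and $V_{n+1}(q)\ge0$, we find that

$$
\sum_{k=1}^n\big[\Theta(u_k)-\Theta(q)\big]\le V_1(q)+\sum_{k=1}^{\infty}\varepsilon_k\qquad\text{for all }n.
$$

Hence $\lim\Theta(u_k)$, which exists by Proposition 2, cannot exceed $\Theta(q)$. Since $q$ is arbitrary, $\Theta(u_k)\to\inf\Theta$.

Being convex and lower semicontinuous, $\Theta$ is weakly lower semicontinuous. Thus every weak sequential cluster point of $(u_k)$ belongs to $\mathcal S$. If $\mathcal S=\emptyset$, then $(u_k)$ has no bounded subsequence, that is, $\|u_k\|\to+\infty$.

**Boundedness.** Suppose now that $\mathcal S\neq\emptyset$, and let $q\in\mathcal S$. Then $\langle s_k,u_k-q\rangle\ge0$ by (3). By (5), the nonnegative sequence $V_k(q)+\sum_{j\ge k}\varepsilon_j$ decreases by at least this amount at step $k$. Therefore

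$$
\ell(q):=\lim_{k\to\infty}V_k(q)\ \text{ exists in }\mathbb R,\qquad\sum_{k=1}^\infty\langle s_k,u_k-q\rangle<+\infty\qquad(q\in\mathcal S). \tag{6}
$$

It follows that $(x_k)$ is bounded. So is $(u_k)$, because $x_k-u_k\to0$.

**Uniqueness of the cluster point.** It remains to show that any two weak sequential cluster points $q,q'\in\mathcal S$ coincide. In case i) there is nothing to prove. In the other cases, let $k\to\infty$ along a subsequence for which $u_k\rightharpoonup q$, and hence $x_k\rightharpoonup q$. We have

$$
V_k(q')-V_k(q)=\frac\alpha2\|q-q'\|^2+\alpha\langle x_k-q,q-q'\rangle+\beta\Delta_k, \tag{7}
$$

where

$$
\Delta_k=D_k(q')-D_k(q)=\Phi(q')-\Phi(q)-\langle p_k,q'-q\rangle .
$$

We claim that $\liminf\Delta_k\ge0$ along this subsequence.

*Case* ii). Here $p_k=\nabla\Phi(u_k)\rightharpoonup\nabla\Phi(q)$, and the claim follows from the convexity of $\Phi$.

*Case* iii). Applying (6) to $q$ and to $q'$ gives $\langle s_k,q'-q\rangle\to0$. Since $p_k=s_k-\nabla\Psi(u_k)$,

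$$
\Delta_k\to\Phi(q')-\Phi(q)+\langle\nabla\Psi(q),q'-q\rangle.
$$

This limit is nonnegative by the optimality condition $-\nabla\Psi(q)\in\partial\Phi(q)$.

*Case* iv). Adding $\Psi(q)-\Psi(u_k)-\langle\nabla\Psi(u_k),q-u_k\rangle\ge0$ to $D_k(q)$ gives

$$
D_k(q)\le\Theta(q)-\Theta(u_k)+\langle s_k,u_k-q\rangle\le\langle s_k,u_k-q\rangle .
$$

Thus $D_k(q)\to0$ by (6), and the claim follows from $\Delta_k\ge-D_k(q)$.

Passing to the limit in (7), we obtain

$$
\ell(q')-\ell(q)\ge\frac\alpha2\|q-q'\|^2.
$$

The same holds with $q$ and $q'$ exchanged. Adding the two inequalities yields $q=q'$. ■

## 3. Further consequences

### 3.1. Rate of convergence

The following estimate needs none of the conditions i)–iv).

**Corollary 4.** *If Hypothesis* **H** *holds and $\mathcal S\ne\emptyset$, then $\Theta(u_k)-\min\Theta=o(1/k)$.*

*Proof.* The sequence $e_k=E_k-\min\Theta$ is nonnegative and nonincreasing. For $q\in\mathcal S$, inequality (3) gives $e_k\le\langle s_k,u_k-q\rangle+\frac\mu2\|\xi_k\|^2$. Hence $(e_k)$ is summable, by (6) and Proposition 2. It follows that

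$$
k\big[\Theta(u_k)-\min\Theta\big]\le ke_k\le2\sum_{j\ge k/2}e_j\to0 .\qquad ■
$$

### 3.2. A weaker step size condition

The sign of $\mu$ entered the proof of Theorem 1 only through Proposition 2. This allows some steps $\lambda\ge1/a$.

**Corollary 5.** *Theorem 1 remains true if $\mathbf H_\lambda$ is replaced by $a,b,\lambda>0$ and*

$$
|1-\lambda a|+\tfrac12\lambda^2bL<1+\lambda b, \tag{8}
$$

*the other assumptions being unchanged.*

*Proof.* Condition (8) says that $\alpha+\mu-|\mu|>L/2$. Redefine $E_k=\Theta(u_k)+\frac{|\mu|}2\|\xi_k\|^2$. In the proof of Proposition 2, use

$$
\mu\langle\xi_{k+1}-\xi_k,\xi_{k+1}\rangle\ge(\mu-|\mu|)\|\xi_{k+1}\|^2+\frac{|\mu|}2\big(\|\xi_{k+1}\|^2-\|\xi_k\|^2\big).
$$

This gives (4) with the positive coefficient $\alpha+\mu-|\mu|-\frac L2$ in place of $\alpha-\frac L2$. The rest of Section 2 applies as written. ■

Hypothesis $\mathbf H_\lambda$ implies (8), but not conversely. For instance, when $a=b=L$, the former requires $\lambda<1/L$ and the latter only $\lambda<2/L$.

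## 4. Conclusion

The convergence theorem of [3] follows from two inequalities. The first, (4), measures the energy dissipated in one step. The second, (5), shows that this dissipation controls the error in a mirror descent estimate, whatever the reference point. Conditions ii)–iv) serve only to determine the asymptotic sign of one term in (7). We have not addressed whether weak convergence holds without any of the four conditions.
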